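# How Much Does Weak Decision Dependence Help? Upper and Lower Bounds for Guided Zeroth-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for an $\epsilon$-stationary point of a smooth non-convex expected loss. The loss is known and Lipschitz, its variance is bounded, and the data distribution depends on the decision in an unknown way. The best known sample complexity in dimension $d$ is $O(d^2\epsilon^{-6})$. We ask how far it can be lowered when the dependence is weak. Let $\kappa$ be the Wasserstein sensitivity of the distribution times the Lipschitz constant of the loss in the data. Fix the other problem constants, let $\epsilon$ be small, and let $C\epsilon\le\kappa=O(1)$ for a universal constant $C$. We prove that, in sufficiently high dimension, the minimax sample complexity is

$$\Theta(d^2\epsilon^{-6})\cdot\exp\Big(-\Theta\big(\tfrac{\epsilon}{\kappa}\sqrt{\log(1/\epsilon)}\big)\Big).$$

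In this range, the known rate can therefore be improved exactly when $\kappa=o(\epsilon\sqrt{\log(1/\epsilon)})$, and never by a power of $\epsilon$. The upper bound holds in every dimension and comes from a new guided method. The same factor governs the high-dimensional first-order complexity of smooth $\kappa$-Lipschitz functions, so gradient descent is suboptimal below the same threshold.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\quad F(x):=\mathbb E_{\xi\sim D(x)}[f(x,\xi)],\tag{1}$$

in which the loss $f$ is known, the distribution map $D$ is unknown, and $F$ is smooth but possibly non-convex. It is the performative prediction problem of Perdomo et al. (2020). Examples include pricing, where demand reacts to prices, and classification of agents who react to the classifier. Each sample requires a deployed decision, so methods are compared by the number of samples they draw.

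Hikima, Sawada, and Fujino (2025) proposed to guide a zeroth-order method with the computable gradient $\nabla_xf(x,\xi)$. They assume that $f$ is $L_\xi$-Lipschitz in $\xi$ and that $D$ is $\theta$-Lipschitz in the Wasserstein distance, and they prove an $O(d^4\epsilon^{-6})$ sample complexity. Hikima and Takeda (2025) then obtained $O(d^2\epsilon^{-6})$ without these two assumptions and without using the form of $f$.

This leaves open what the known loss and the Wasserstein assumption are worth. Together they give the parameter $\kappa=\theta L_\xi$, which bounds the bias of the guide $\nabla_xf(x,\xi)$. If $\kappa\le\epsilon/4$, following the guide is enough and takes $O(\epsilon^{-4})$ samples in any dimension. One might therefore expect large savings when $\kappa$ exceeds $\epsilon$ only by a constant factor.

We show that savings exist but are subpolynomial. Let $\sigma^2$ bound the variance of the loss, let $H$ be the smoothness constant, and let $\Delta$ bound the initial gap. Put

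$$T:=\frac{H\Delta}{\epsilon^2},\qquad S:=\frac{d^2\sigma^2H^2}{\epsilon^4},\qquad \Gamma:=\frac{\epsilon}{\kappa}\sqrt{\log T}.\tag{2}$$

Gradient descent takes $O(T)$ steps, and one gradient estimate takes $O(S)$ samples. The known rate is thus $O(ST)$. Our results are as follows.

- **Upper bound (Theorem 4.7).** For small $\epsilon$, for $\epsilon\le\kappa=O(1)$, and in every dimension, a guided method with recursive extrapolation uses $O(STe^{-c\Gamma})$ samples.
- **Lower bound (Theorem 4.9).** For small $\epsilon$, for $\kappa\ge C\epsilon$, and for $d\ge CT^2\log(ST)$, every randomized method needs $\Omega(STe^{-C\Gamma})$ samples.
- **Exact gradients (Corollary 4.10).** For smooth $\kappa$-Lipschitz functions with an exact first-order oracle, the corresponding bounds hold without the factor $S$.

For example, if $\kappa$ is a sufficiently large fixed multiple of $\epsilon$, the high-dimensional complexity is $d^2\epsilon^{-6}\exp(-\Theta(\sqrt{\log(1/\epsilon)}))$. Once $\kappa\ge\epsilon\sqrt{\log T}$, it is $\Theta(d^2\sigma^2H^3\Delta\epsilon^{-6})$, with no logarithmic gap.

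**Notation.** Norms are Euclidean, and $[N]=\{1,\dots,N\}$. Vector inequalities, positive parts and scalar shifts are coordinatewise. The vector $y_Z$ agrees with $y$ on the index set $Z$ and is zero elsewhere; $y_{>\tau}$, $y_{\ge\tau}$ and $y_{<\tau}$ are defined in the same way. A function is $H$-smooth if its gradient is $H$-Lipschitz. We set $\mathrm{hub}(t)=t^2/2$ on $[0,1]$ and $\mathrm{hub}(t)=t-1/2$ for $t>1$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2. Related Work

### 2.1. Zeroth-Order Methods for Decision-Dependent Distributions

Liu et al. (2026) attain $O(d^2\epsilon^{-6})$ with one sample per iteration and ask for lower bounds. Chayti et al. (2026) attain the same order while replacing one factor $H$ by the smoothness constant of the unknown part of the gradient. Their parameter measures how fast that part varies, whereas $\kappa$ measures its size. Du et al. (2026) use the known loss inside a trust-region model. None of these analyses gives a saving from a small $\kappa$ alone.

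### 2.2. Lower Bounds and Other Related Techniques

**Biased gradients (Ajalloeian & Stich, 2020; Shyam & Bullins, 2026).** These works give upper and lower bounds for reaching a gradient norm at or above the bias level. We study targets below that level.

**Lower bounds for stationary points (Carmon et al., 2020; Xia & Yuan, 2026).** Carmon et al. prove that $\Omega(T)$ exact queries are necessary. Their chain has Lipschitz constant of order $\epsilon\sqrt T$, whereas we need constants as small as $C\epsilon$. We borrow their use of a randomly rotated chain and of a map that bounds the queries, but the chain itself is different. Xia and Yuan treat exact function values and reusable sample functions. Kornowski and Shamir (2021) give hardness results for Lipschitz functions without smoothness.

**Noisy function values (Shamir, 2013).** The factor $d^2$ is familiar from convex derivative-free optimization. We obtain it at each link of the chain by a Gaussian-prior argument of the kind used for linear bandits by Rusmevichientong and Tsitsiklis (2010).

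**Other ingredients.** Extrapolating a successful displacement goes back to Hooke and Jeeves (1961). Our analysis uses the principle that a curve of bounded length is nearly straight at most scales (Jones, 1990; Bates et al., 1999). Jagadeesan et al. (2022) use samples from one decision to bound the objective at other decisions, as our probe does. The regularization in our lower bound is a variant of that of Lasry and Lions (1986).

## 3. Proposed Method

Section 3.1 describes three estimators, and Section 3.2 combines them. The assumptions are listed in Section 4.1, and all proofs are in Appendix A.

### 3.1. Our Estimators

The Lipschitz and Wasserstein assumptions give

$$\big|\mathbb E_{\xi\sim D(p)}[f(x,\xi)]-F(x)\big|\le\kappa\|x-p\|.\tag{3}$$

In particular, $F$ is Lipschitz with constant $L_F:=L_x+\kappa$, where $L_x$ is the Lipschitz constant of $f$ in $x$.

**Gradient estimator.** Let $\mu=\epsilon/(200H)$. To compute $g(x)$, average independent copies of

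$$\frac d{2\mu}\big(f(x+\mu u,\xi^+)-f(x-\mu u,\xi^-)\big)u,$$

where $u$ is uniform on the unit sphere and $\xi^\pm\sim D(x\pm\mu u)$. Then project the average onto the ball of radius $L_F$ about the origin.

**Guided probe.** $\mathrm{Probe}(p,r)$ draws samples $\xi^i\sim D(p)$ and returns a minimizer of $\sum_if(x,\xi^i)$ over $\|x-p\|\le2r$.

**Value estimator.** $\hat F_r(x)$ is a median-of-means estimate of $F(x)$.

**Lemma 3.1.** *Suppose that Assumptions 4.1–4.4 hold, that $\epsilon\le\kappa\le L_x$, and that $\epsilon$ is small enough in terms of $(\sigma,H,\Delta,L_x)$. The batch sizes can be chosen so that the following hold.*

1. *$\mathbb E\|g(x)-\nabla F(x)\|\le\epsilon/100$, using $O(S)$ samples.*
2. *With probability at least $1-T^{-3}$, $F(\mathrm{Probe}(p,r))\le\min_{\|x-p\|\le2r}F(x)+6\kappa r$, using $O(d(L_x/\kappa)^2\log T)$ samples.*
3. *With probability at least $1-T^{-3}$, $|\hat F_r(x)-F(x)|\le\kappa r$, using $O((1+\sigma^2/(\kappa r)^2)\log T)$ samples.*

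The probe is where knowledge of $f$ enters. Missing a good point by a distance $r$ could cost $L_Fr$ in objective value. After a probe, it costs only $O(\kappa r)$.

### 3.2. Guided Zeroth-Order Method with Recursive Extrapolation

Set

$$B=\lceil T^{3/4}\rceil,\qquad \beta=\frac\epsilon{16H},\qquad I=\big\lceil\sqrt{\log_2T}\big\rceil,\qquad \alpha=\frac{\epsilon}{14000\,\kappa I},$$

$$\lambda_h=\frac\epsilon{32}\Big(1-\frac h{2I^2}\Big),\qquad r_h=(2+2\alpha)^h\,\frac{B\beta\epsilon}{1312\,\kappa}.$$

Let $h^*$ be the least integer $h\ge0$ with $40\kappa r_h>\Delta$.

**Algorithm 1.** Run $\mathrm{Descend}(h^*,0)$. If this call returns without halting, output the returned point.

$\mathrm{Descend}(0,x_0)$, called a *block*:

1. For $t=0,\dots,B-1$, compute $g_t=g(x_t)$ and set $x_{t+1}=x_t-\beta g_t/\|g_t\|$, with $0/0=0$.
2. If $\sum_t\|g_t\|\ge B\epsilon/8$, return $x_B$.
3. Otherwise, draw $\lceil C\log T\rceil$ points uniformly from $x_0,\dots,x_{B-1}$. At each, take the median of $\lceil C\log T\rceil$ independent values of $\|g\|$. **Halt** and output the point with the smallest median.

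$\mathrm{Descend}(h+1,x)$:

1. Set $y=\mathrm{Descend}(h,x)$ and $e=(y-x)/\|y-x\|$.
2. For $i=-I,\dots,I$, set $p_i=\mathrm{Probe}(y+ir_he,\,r_h)$.
3. If some $i$ satisfies $\hat F_{r_h}(y)-\hat F_{r_h}(p_i)\ge\lambda_h\|p_i-y\|+20\kappa r_h$, set $y'=p_i$. Otherwise set $y'=y$.
4. Return $\mathrm{Descend}(h,y')$.

**Effect of the extrapolation.** An accepted probe gives progress without gradient estimates. If every probe is rejected, the next displacement must be long or must leave the line. In the latter case the path bends, so its decrease per unit of net displacement improves. Each outcome gains a factor $1+\alpha$, and there are $\Theta(\log T)$ levels.

## 4. Theoretical Analysis

### 4.1. Assumptions and Definitions

We use the assumptions of Hikima, Sawada, and Fujino (2025), with the initial gap made explicit.

**Assumption 4.1.** $\mathbb E_{\xi\sim D(x)}[(f(x,\xi)-F(x))^2]\le\sigma^2$ for all $x$.

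**Assumption 4.2.** The loss $f$ is $L_x$-Lipschitz in $x$ and $L_\xi$-Lipschitz in $\xi$.

**Assumption 4.3.** $W_1(D(x),D(x'))\le\theta\|x-x'\|$ for all $x,x'$, where $W_1$ is the Wasserstein-1 distance and $\theta L_\xi\le\kappa$.

**Assumption 4.4.** $F$ is $H$-smooth, and $F(0)-\inf F\le\Delta$.

**Definition 4.5.** A *method* knows $f$ and the constants above. It adaptively, and possibly at random, chooses points $x$ and receives a fresh sample from $D(x)$ for each. It then outputs a point $\hat x$. The *minimax sample complexity* is the least $n$ for which some method always draws at most $n$ samples and achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ on every instance.

### 4.2. Sample Complexity of Our Method

Call a run *accurate* if every probe and value estimate meets its bound in Lemma 3.1 and every block satisfies $\sum_t\|g_t-\nabla F(x_t)\|\le B\epsilon/32$.

**Lemma 4.6.** *Let $F$ be $H$-smooth, $\kappa\ge\epsilon$, and $h\le I^2$. If $\mathrm{Descend}(h,x)$ returns $y$ in an accurate run, then*

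$$F(x)-F(y)\ge\lambda_h\sqrt{\|y-x\|^2+r_h^2}+40\kappa r_h.\tag{4}$$

A call at level $h$ uses at most $2^h$ blocks, while the guaranteed decrease grows like $(2+2\alpha)^h$.

**Theorem 4.7.** *Suppose that Assumptions 4.1–4.4 hold with $\sigma,H,\Delta,L_x>0$. There is an $\epsilon_0>0$, depending only on these four numbers, with the following property. For all $d\ge1$, $\epsilon\le\epsilon_0$ and $\epsilon\le\kappa\le L_x$, Algorithm 1 achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ with at most*

$$C\,\frac{d^2\sigma^2H^3\Delta}{\epsilon^6}\exp\Big(-c\,\frac\epsilon\kappa\sqrt{\log T}\Big)$$

*samples.*

### 4.3. Lower Bound for All Methods

The main task is to build a long chain whose Lipschitz constant does not grow with its length. Fix $s\in(0,1]$ and integers $k,N$. For $y\in\mathbb R^N$ define

$$R_\tau(y)=\sqrt{1+\|y_{>\tau}\|^2},\qquad \Lambda_j(y)=\min_{0\le\tau\le N}\{b_j\tau+R_\tau(y)\},\qquad b_j=2^{k+5-j}s^2\quad(j\in[k+2]),$$

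$$\Phi=\min_{m\in[k+1]}\Phi_m,\qquad \Phi_m=\sum_{j<m}\Lambda_j+4\Lambda_{m+1}.\tag{5}$$

A single $\Lambda_j$ can have slope as small as $1/\sqrt{\log N}$, because its minimum can be attained at about $\log N$ scales at once. A sum of $k$ such terms has slope of order at least $k/\sqrt{\log N}$, while its range grows by the factor $2^k$. This is the source of the exponent $\Gamma$. The minimum over $m$ makes $\Phi$ approximately concave on the nonnegative orthant. We can then cap its Lipschitz constant without creating stationary points.

**Lemma 4.8.** *Let $s\in(0,1]$, $N\ge1$ and $k\ge5$ satisfy $(k-4)^2\ge s^2\log_2(2^{k+4}N+1)$. Put $V=2^{k+5}N$. There is a function $q:\mathbb R^N\to\mathbb R$, even in each coordinate, with the following properties.*

1. *It is $(64/s)$-Lipschitz and $128$-smooth, and $\sup q-\inf q\le V$.*
2. *If $z\ge0$, then $\nabla q(z)\ge0$ and $\langle\nabla q(z),z\rangle\le2V$.*
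3. *If $z\ge0$ and $\|\nabla q(z)\|<1/20$, then some $\tau\in\{0,\dots,N\}$ satisfies $\|z_{>\tau}\|\le1$ and either $\tau=0$ or $z_\tau\ge3$.*

We perturb $q$ near the points in part 3 with $\tau<N$. Leaving each of them then requires learning a hidden vector, which takes $\Omega(S)$ samples.

**Theorem 4.9.** *Suppose that $\kappa\ge C\epsilon$, $T\ge C$, $\sigma H\ge\epsilon^2$ and $d\ge CT^2\log(ST)$. Consider any method that draws at most*

$$c\,\frac{d^2\sigma^2H^3\Delta}{\epsilon^6}\exp\Big(-C\,\frac\epsilon\kappa\sqrt{\log T}\Big)$$

*samples. There is an instance satisfying Assumptions 4.1–4.4 on which $\|\nabla F(\hat x)\|\ge2\epsilon$ with probability at least $1/2$. The instance has $f(x,\xi)=\xi$ and $D(x)=\mathcal N(F(x),\sigma^2)$, so it is admissible for every $L_x\ge0$.*

Theorems 4.7 and 4.9 give the formula in the abstract. Their proofs also apply without noise.

**Corollary 4.10.** *Let $G\ge C\epsilon$ and $T\ge C$. Consider $G$-Lipschitz functions that satisfy Assumption 4.4, accessed through exact values and gradients. In every dimension, a deterministic method finds a point with $\|\nabla F\|\le\epsilon$ using at most $CT\exp(-c\frac\epsilon G\sqrt{\log T})$ queries. If $d\ge CT^2\log T$, every randomized method that succeeds with probability at least $2/3$ needs at least $cT\exp(-C\frac\epsilon G\sqrt{\log T})$ queries.*

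Thus the $\Omega(T)$ bound of Carmon et al. persists down to $G\asymp\epsilon\sqrt{\log T}$ and fails when $G=o(\epsilon\sqrt{\log T})$.

*Remark 4.11.* Theorem 4.7 counts samples rather than computation. A probe is a convex problem when $f(\cdot,\xi)$ is convex, as for linear revenue or logistic loss, but it may be expensive otherwise. The constants are large, and we make no claim of a practical speedup.

## 5. Conclusion

For $\kappa\ge C\epsilon$ and high dimension, we determined how much a known loss and weak decision dependence can lower the $d^2\epsilon^{-6}$ rate, up to the constant in the exponent of the saving. We did not locate the transition to the dimension-free regime, which lies between $\kappa=\epsilon/4$ and $\kappa=C\epsilon$. It also remains open how far the dimension requirement in Theorem 4.9 can be reduced.

## A. Proofs

### A.1. Technical Lemmas

The first three lemmas concern the function $\Phi$ in (5), under the hypotheses of Lemma 4.8. This function is the minimum of finitely many smooth *pieces*

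$$P(y)=\sum_{j\in J}\omega_j\big(b_j\tau_j+R_{\tau_j}(y)\big),\qquad J=\{1,\dots,m-1\}\cup\{m+1\}.$$

Here $\omega_j=1$ for $j<m$ and $\omega_{m+1}=4$. We call $m$ the *stopping index*. A piece is *active* at $y$ if $P(y)=\Phi(y)$. In that case $m$ and all the $\tau_j$ attain their minima.

Let $\partial\Phi(y)$ be the convex hull of the gradients of the active pieces. Write $w_\tau=\nabla R_\tau(y)=y_{>\tau}/R_\tau(y)$ and $R_{(j)}=R_{\tau_j}(y)$.

Put $\rho_j=2\Lambda_{j+1}(y)-\Lambda_j(y)$ for $j\in[k+1]$. For any minimizers $\tau_j,\tau_{j+1}$ and any $m\le k$,

$$\tau_j\le\tau_{j+1},\qquad R_{(j+1)}\le\rho_j\le R_{(j)},\qquad \Phi_{m+1}-\Phi_m=2\rho_{m+1}-\rho_m.\tag{6}$$

To see this, insert $\tau_{j+1}$ into $\Lambda_j$ and $\tau_j$ into $\Lambda_{j+1}$. Since $b_j=2b_{j+1}$, the two resulting inequalities give the middle statement. Their sum gives the first statement. The last statement follows directly from (5).

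**Technical Lemma A.1.** *For an active piece with stopping index $m$, we have $R_{(j)}\ge2R_{(j+3)}$ whenever $j+3<m$. Moreover, for all $a>0$,*

$$\sum_{j\in J}\omega_j\min\{R_{(j)},\,a^2/R_{(j)}\}\le16a,\qquad \sum_{j\in J}\omega_j/R_{(j)}\le16.$$

*Proof.* For $j<m$, the inequality $\Phi_m\le\Phi_j$ and (6) give

$$\rho_j\ge\sum_{i=j+1}^{m-1}\rho_i+2\rho_m.$$

The $\rho_i$ are positive and nonincreasing. For $j+3<m$ it follows that $R_{(j)}\ge\rho_j\ge2\rho_{j+2}\ge2R_{(j+3)}$.

Split the indices $j<m$ by their residue modulo 3. By two geometric series, each class contributes at most $4a$ to the first sum. The term $j=m+1$ also contributes at most $4a$. The second bound is the case $a=1$, since $R_{(j)}\ge1$. □

**Technical Lemma A.2.** *Let $y,y'\ge0$, $g\in\partial\Phi(y)$, $g'\in\partial\Phi(y')$ and $a=\|y'-y\|$. Then*

$$\langle g-g',y-y'\rangle\le\min\{32a,\,16a^2\}.$$

*Proof.* Put $\delta=y'-y$. It suffices to prove, for each piece $P$ active at $y$, that

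$$\Phi(y')\le\Phi(y)+\langle\nabla P(y),\delta\rangle+\min\{16a,8a^2\}.\tag{7}$$

The lemma then follows by taking convex combinations and adding the inequality with $y$ and $y'$ exchanged.

Concavity of the square root gives $R_\tau(y')\le R_\tau(y)+\langle w_\tau,\delta\rangle+a^2/(2R_\tau(y))$. With $\Phi(y')\le P(y')$ and Lemma A.1, this proves the bound $8a^2$. It also proves the bound $16a$ if all $R_{(j)}\ge a$.

Otherwise, let $i$ be the least index in $J$ with $R_{(i)}<a$. Form $P'$ by keeping the terms of $P$ with $j<i$ and replacing the others by

$$\Big(\sum_{j\in J,\,j\ge i}\omega_jb_j\Big)\tau_i+4R_{\tau_i}.$$

If $i=m+1$, then $P'=P$. If $i<m$, the coefficient of $\tau_i$ equals $2b_i=4b_{i+1}$, so $P'$ is a piece with stopping index $i$. Since $\tau_j\ge\tau_i$ for $j\ge i$,

$$P'(y')-P(y)\le\sum_{j<i}\Big(\langle w_{\tau_j},\delta\rangle+\frac{a^2}{2R_{(j)}}\Big)+4R_{\tau_i}(y')-\sum_{j\ge i}\omega_jR_{(j)},$$

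where both sums run over $J$.

The quadratic terms sum to at most $8a$, and $4R_{\tau_i}(y')\le8a$. Finally, $y,y'\ge0$ gives $\langle w_{\tau_j},\delta\rangle\ge-\langle w_{\tau_j},y\rangle\ge-R_{(j)}$. This proves (7). □

**Technical Lemma A.3.** *Let $y\ge0$ and $g\in\partial\Phi(y)$ with $\|g\|<s/10$. Then some $\tau$ satisfies $\|y_{>\tau}\|<s/2$ and either $\tau=0$ or $y_\tau\ge4s$.*

*Proof.* Let $\tau^*$ be the largest $\tau_j$ that occurs in an active piece. If $\tau^*\ge1$, its optimality gives $R_{\tau^*-1}-R_{\tau^*}\ge b_{k+2}=8s^2$. Hence

$$y_{\tau^*}^2=R_{\tau^*-1}^2-R_{\tau^*}^2\ge16s^2.$$

It remains to rule out $\|y_{>\tau^*}\|\ge s/2$, so suppose that this holds.

Expand $g$ as a nonnegative combination of the vectors $w_\tau$, $\tau\le\tau^*$. Say that $\tau$ has class $h$ if $R_\tau\in[2^h,2^{h+1})$, and let $\nu_h$ be the total weight of class $h$. All inner products $\langle w_\tau,w_{\tau'}\rangle$ are nonnegative. If $\tau\le\tau'\le\tau^*$ have the same class, then

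$$\langle w_\tau,w_{\tau'}\rangle=\frac{\|y_{>\tau'}\|^2}{R_\tau R_{\tau'}}\ge\frac{\|y_{>\tau'}\|^2}{2R_{\tau'}^2}.$$

This is at least $s^2/10$, and it is at least $3/8$ if $h\ge1$. Therefore

$$\|g\|^2\ge\frac{s^2}{10}\nu_0^2+\frac38\sum_{h\ge1}\nu_h^2.\tag{8}$$

Let $m$ be the least stopping index of an active piece.

*Case $m\le k-1$.* By (6), $\rho_{m+1}\ge\rho_m/2$. An active piece whose stopping index is not $m+1$ contains the term $j=m+1$, and $R_{(m+1)}\in[\rho_{m+1},\rho_m]$. An active piece with stopping index $m+1$ contains the term $j=m+2$. In that case optimality also gives $\rho_{m+2}\ge\rho_{m+1}/2$, and $R_{(m+2)}\in[\rho_{m+2},\rho_{m+1}]$.

Every active piece thus has a term with $R_{(j)}\in[\rho_m/4,\rho_m]$. This interval meets at most three classes, so some $\nu_h\ge1/3$. By (8), $\|g\|^2\ge s^2/90$, a contradiction.

*Case $m\ge k$.* Every active piece contains the terms $j\le k-4$. Lemma A.1 gives $R_{(j)}\ge2$ for these terms. Also $R_{(j)}\le\Lambda_j\le b_1N+1\le2^{k+4}N+1$. Hence a weight of at least $k-4$ lies in the classes $1\le h\le\log_2(2^{k+4}N+1)$. By (8) and the Cauchy–Schwarz inequality, $\|g\|^2\ge3s^2/8$, again a contradiction. □

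**Technical Lemma A.4.** *Let $w_1\ne0$, and suppose that $\mathrm{dist}(w_2,\mathbb Rw_1)\ge r>0$. Put $a=(w_1,r)$, $b=(w_2,r)$ and $\ell=\max\{\|w_1\|,\|w_2\|\}$. Then $\|a\|+\|b\|-\|a+b\|\ge r^2/(25\ell)$.*

*Proof.* Two applications of the difference of squares give

$$\|a\|+\|b\|-\|a+b\|\ge\frac{\|a\|^2\|b\|^2-\langle a,b\rangle^2}{2\|a\|\|b\|(\|a\|+\|b\|)}.$$

The numerator equals $\|w_1\|^2\mathrm{dist}(w_2,\mathbb Rw_1)^2+r^2\|w_1-w_2\|^2$, which is at least $r^2\ell^2/2$. Since $\ell\ge r$, we have $\|a\|,\|b\|\le\sqrt2\,\ell$. The denominator is therefore at most $12\ell^3$. □

**Technical Lemma A.5.** *Let $\zeta\in\mathbb R^m$ have independent $\mathcal N(0,1/m)$ coordinates. In round $t$, a procedure chooses $h_t$ and $v_t$ in the unit ball, using earlier observations and independent randomness. It then observes $\langle\zeta,h_t\rangle$ plus independent $\mathcal N(0,\sigma_0^2)$ noise. If $n_0\le m^2\sigma_0^2/8000$, then*

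$$\Pr\big(\langle\zeta,v_t\rangle>1/10\text{ for some }t\le n_0\big)\le1/20+n_0e^{-m/800}.$$

*Proof.* Condition on the independent randomness. After $t$ rounds, the posterior of $\zeta$ is Gaussian. Its mean $\mu_t$ is a martingale with $\mu_0=0$, and its covariance $\Sigma_t$ has operator norm at most $1/m$. The Gaussian update formula gives

$$\mathbb E\|\mu_t-\mu_{t-1}\|^2=\mathbb E\,\frac{\|\Sigma_{t-1}h_t\|^2}{\langle h_t,\Sigma_{t-1}h_t\rangle+\sigma_0^2}\le\frac1{m^2\sigma_0^2}.$$

By Doob's inequality, $\max_{t\le n_0}\|\mu_t\|>1/20$ has probability at most $400/8000=1/20$. Given the past, $\langle\zeta-\mu_{t-1},v_t\rangle$ is a centered Gaussian with variance at most $1/m$. It exceeds $1/20$ with probability at most $e^{-m/800}$. A union bound completes the proof. □

### A.2. Proofs of the Main Lemmas and Theorems

#### A.2.1. Proof of Lemma 3.1

*Part 1.* One copy of the estimator has mean $\mathbb E\nabla F(x+\mu u')$, where $u'$ is uniform in the unit ball (Flaxman et al., 2005). Its bias is thus at most $H\mu=\epsilon/200$. For small $\epsilon$, its second moment is at most

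$$d^2L_F^2+\frac{d^2\sigma^2}{2\mu^2}\le\frac{d^2\sigma^2}{\mu^2}.$$

Averaging $O(S)$ copies reduces the root mean square fluctuation to $\epsilon/200$. The projection cannot increase the error.

*Part 2.* Let $F_p(x)=\mathbb E_{\xi\sim D(p)}f(x,\xi)$. On the ball, $|f(x,\xi)-f(p,\xi)|\le2L_xr$. Take a net of the ball with radius $\kappa r/(4L_x)$ and at most $(17L_x/\kappa)^d$ points. For small $\epsilon$, we have $17L_x/\kappa\le T$.

With the stated batch size and probability, Hoeffding's inequality shows that the empirical estimate of $F_p(x)-F_p(p)$ has error at most $\kappa r/2$ on the net. By Lipschitz continuity, its error is at most $\kappa r$ on the ball. The probe therefore minimizes $F_p$ to within $2\kappa r$. Two applications of (3) add at most $4\kappa r$.

*Part 3.* By Chebyshev's inequality, a mean of $\lceil4\sigma^2/(\kappa r)^2\rceil$ samples is accurate with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log T)$ such means fails with probability at most $T^{-3}$. □

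#### A.2.2. Proof of Lemma 4.6

We use induction on $h$. In a block, smoothness gives

$$F(x_t)-F(x_{t+1})\ge\beta\big(\|g_t\|-\|g_t-\nabla F(x_t)\|-\epsilon/32\big).$$

A block that returns therefore decreases $F$ by at least $B\beta\epsilon/16$. Its displacement is at most $B\beta$, and $\lambda_0\le\kappa$. The right side of (4) is thus at most $B\beta\epsilon/32+41\kappa r_0=B\beta\epsilon/16$.

For the inductive step, write $r=r_h$, $\lambda=\lambda_h$ and $\lambda'=\lambda_{h+1}$. Then $\lambda'\ge\epsilon/64$ and $\lambda-\lambda'=\epsilon/(64I^2)$. Let $y''$ be the returned point. We claim that

$$F(x)-F(y'')\ge\lambda'\sqrt{\|y''-x\|^2+(2r)^2}+80\kappa r+\frac{\epsilon r}{160I}.\tag{9}$$

Replacing $2r$ by $r_{h+1}=2r+2\alpha r$ increases the first two terms by at most $82\alpha\kappa r\le\epsilon r/(160I)$. Hence (9) implies (4) at level $h+1$.

*A probe is accepted.* Then $F(y)-F(y')\ge\lambda\|y'-y\|+18\kappa r$. Add the bounds (4) for the two recursive calls. The triangle inequality for $(y-x,r)$, $(y'-y,0)$ and $(y''-y',r)$ gives (9).

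*No probe is accepted.* Put $w_1=y-x$ and $w_2=y''-y$. Both are nonzero by (4). Suppose that $y''$ were within $2r$ of a grid point $y+ire$. Then $F(p_i)\le F(y'')+6\kappa r$ and $\|p_i-y\|\le\|w_2\|+4r$. By (4),

$$F(y)-F(p_i)\ge\lambda\|p_i-y\|+30\kappa r,$$

so $p_i$ would have passed the test. It follows that $\|w_2\|>Ir$ or $\mathrm{dist}(w_2,\mathbb Rw_1)\ge r$.

Define $a,b,\ell$ as in Lemma A.4, and put $\delta=\|a\|+\|b\|-\|a+b\|\ge0$. In the first case, $\ell/I^2\ge r/I$. In the second case, Lemma A.4 gives $\delta\ge r^2/(25\ell)$. In both cases $\delta+\ell/I^2\ge2r/(5I)$. Adding the two bounds (4) yields

$$F(x)-F(y'')\ge\lambda(\|a\|+\|b\|)+80\kappa r\ge\lambda'\|a+b\|+80\kappa r+\frac\epsilon{64}\Big(\delta+\frac\ell{I^2}\Big),$$

which proves (9). □

#### A.2.3. Proof of Theorem 4.7

*Number of samples.* We have $\Delta/(40\kappa r_0)=\Theta(T^{1/4})$. For large $T$, it follows that $c\log T\le h^*\le\log_2T\le I^2$ and

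$$2^{h^*}\le CT^{1/4}(1+\alpha)^{-h^*}\le CT^{1/4}e^{-c\Gamma}.$$

There are at most $2^{h^*}$ blocks, each using $O(BS)$ samples. There are fewer than $2^{h^*}$ other calls.

Since $\kappa\ge\epsilon$ and $\kappa r_h\ge c\Delta T^{-1/4}$, the probes and value estimates of one call use $O(dT\log^2T)$ samples. The constant here depends on $(\sigma,H,\Delta,L_x)$. With those parameters fixed, $BS$ has order $d^2T^{11/4}$, so this cost is at most $BS$ for small $\epsilon$. The final selection uses $O(S\log^2T)$ samples. The total is $O(2^{h^*}BS)=O(STe^{-c\Gamma})$.

*Accuracy of the run.* Let $e_t=\|g_t-\nabla F(x_t)\|\le2L_F$. Its conditional mean is at most $\epsilon/100$. Apply $\exp(u)\le1+2u$, valid on $[0,1]$, to $u=e_t/(2L_F)$. Markov's inequality then gives, for each block,

$$\Pr\Big(\sum_te_t>\frac{B\epsilon}{32}\Big)\le\exp\Big(-\frac{B\epsilon}{200L_F}\Big)\le T^{-3}.$$

The last step holds for small $\epsilon$, because $B\epsilon\ge(H\Delta)^{3/4}\epsilon^{-1/2}$ and $L_F\le2L_x$. A run has $O(T^{1/4}I)$ blocks, probes and value estimates. It is therefore accurate with probability at least $1-T^{-2}/2$.

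*The output.* In an accurate run, the top call cannot return, since Lemma 4.6 would give a decrease larger than $\Delta$. Hence some block halts.

In that block, the average of $\|\nabla F(x_t)\|$ is at most $\epsilon/8+\epsilon/32<\epsilon/6$. At least half of its iterates have gradient norm at most $\epsilon/3$. By Markov's inequality, each value $\|g(x)\|$ is within $\epsilon/25$ of $\|\nabla F(x)\|$ with probability at least $3/4$.

With probability at least $1-T^{-3}$, the selection draws such an iterate and all its medians have error at most $\epsilon/25$. In that event, $\|\nabla F(\hat x)\|\le\epsilon/2$. Thus, for small $\epsilon$,

$$\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2/4+L_F^2T^{-2}\le\epsilon^2.\qquad\square$$

#### A.2.4. Proof of Lemma 4.8

Define

$$M(p)=\max_y\{\Phi(y)-64\,\mathrm{hub}(\|y-p\|)\},\qquad Q(z)=\min_p\{M(p)+64\|p-z\|^2\},$$

and put $q(z)=s^{-2}Q(sz)$. All these functions are even in each coordinate. We have $4\le\Phi\le4\Lambda_2\le4+s^2V$, and the same two outer bounds hold for $M$ and $Q$.

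The function $M+32\|\cdot\|^2$ is a maximum of convex functions. We use two standard consequences (see Rockafellar & Wets, 1998).

- The Moreau envelope $Q$ is $128$-smooth. Its minimizer $p$ is unique, and $\bar g:=\nabla Q(z)=128(z-p)$ is a subgradient of $M$ at $p$.
- By Danskin's theorem, $\bar g$ is a finite convex combination of the vectors
$$g_y=\frac{64(y-p)}{\max\{1,\|y-p\|\}},$$
where $y$ ranges over the maximizers in $M(p)$. We write $\bar g=\mathbb E g_y$.

The first-order condition at a maximizer gives $g_y\in\partial\Phi(y)$. Since $\|g_y\|\le64$, part 1 follows.

*Part 2.* Let $z\ge0$. Evenness and uniqueness give $p\ge0$. Put $Z=\{i:p_i=0\}$.

Every maximizer has $y_i\ge p_i$ for $i\notin Z$. Otherwise, replacing $y_i$ by $\max\{|y_i|,p_i\}$ would shorten $y-p$ without decreasing $\Phi$. Hence $g_y\ge0$ on $Z^c$. On $Z$, we have $\bar g_i=128z_i\ge0$. Thus $\bar g\ge0$.

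Next, $\langle g_y,y-p\rangle\ge\|g_y\|^2/64$. Jensen's inequality gives

$$\langle\bar g,z\rangle=\langle\bar g,p\rangle+\|\bar g\|^2/128\le\mathbb E\langle g_y,y\rangle.$$

We have $\langle w_\tau,y\rangle=R_\tau-1/R_\tau\le2(R_\tau-1)$, and the weights of each piece sum to at least 4. Hence $\langle g_y,y\rangle\le2(\Phi(y)-4)\le2s^2V$. Rescaling proves part 2.

*Part 3.* Suppose that $z\ge0$ and $\|\nabla Q(z)\|<s/20$. Call a maximizer *near* if $\|y-p\|\le1$, and *far* otherwise.

For a maximizer $y$, put $a=\|y_Z\|$. Then $\langle w_\tau,y_Z\rangle\le\min\{R_\tau,a^2/R_\tau\}$. Since $(g_y)_Z$ is a positive multiple of $y_Z$, Lemma A.1 gives

$$a\,\|(g_y)_Z\|=\langle g_y,y_Z\rangle\le\min\{16a,16a^2\}.\tag{10}$$

In particular, $\|(g_y)_Z\|\le16$.

Let $y,y'$ be far maximizers, at distances $t,t'$ from $p$. Changing signs on $Z$ preserves maximizers and leaves $(g_y)_{Z^c}$ unchanged. To compare these restrictions, we may therefore assume that $y,y'\ge0$. Lemma A.2 gives

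$$\frac{(t+t')\big(64^2-\langle g_y,g_{y'}\rangle\big)}{64}=\langle g_y-g_{y'},y-y'\rangle\le32(t+t').$$

Thus $\langle g_y,g_{y'}\rangle\ge2048$, and the inner product restricted to $Z^c$ is at least $2048-16^2\ge32^2$. All the $g_y$ are nonnegative on $Z^c$. If far maximizers had total weight at least $1/2$, we would get $\|\bar g\|\ge16$. So the near maximizers have weight more than $1/2$.

For a near maximizer, (10) reads $64a^2\le16a^2$. Hence $y_Z=0$ and $y\ge0$. For two near maximizers, Lemma A.2 gives $64\|y-y'\|^2\le16\|y-y'\|^2$. The near maximizer $y$ is therefore unique, and $g_y$ is supported on $Z^c$. It follows that

$$\|g_y\|\le2\|\bar g\|<\frac s{10},\qquad \|y-z\|\le\frac{\|g_y\|}{64}+\frac{\|\bar g\|}{128}<\frac s2.$$

Lemma A.3 now gives a $\tau$ with $\|z_{>\tau}\|\le s$ and either $\tau=0$ or $z_\tau\ge3s$. Rescaling proves part 3. □

#### A.2.5. Proof of Theorem 4.9

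Let $q,s,N,V$ be as in Lemma 4.8. Their parameters are chosen in Step 4. Put $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$.

**Step 1: a chain with hidden vectors.** Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $0\le\chi'\le3/2$. Let $\psi(t)=\chi((t+4)/8)$, so that $\psi'\ge1/8$ on $[-2,2]$.

Fix $\zeta_1,\dots,\zeta_N\in\mathbb R^{d_2}$. Call them *regular* if all their norms lie in $[0.9,1.1]$. The estimates in Steps 1 and 2 assume regularity.

For $z\in\mathbb R^N$ and $v\in\mathbb R^{d_2}$, put

$$\tilde z=(z-1)_+,\qquad \tilde z_0=3,\qquad \bar v=\frac v{\sqrt{1+\|v\|^2}},\qquad a_i=\langle\zeta_i,\bar v\rangle,$$

$$\gamma_i=\chi(\tilde z_{i-1}-2)\,\chi(2-\|\tilde z_{\ge i}\|^2),\qquad \Psi_i=a_i+\tfrac1{15}\chi(10a_i-1)\,\psi(z_i).$$

With $\eta=1/400$, define

$$E(z,v)=-q(\tilde z)+\mathrm{hub}\big(\|(-z-1)_+\|\big)+\eta\sqrt{1+\|v\|^2}-\eta\sum_{i=1}^N\gamma_i\Psi_i.$$

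By evenness, $\partial_iq$ vanishes where the $i$th coordinate is zero. The map $z\mapsto q(\tilde z)$ therefore has the $128$-Lipschitz gradient $\nabla q(\tilde z)$. The second term of $E$ is $1$-Lipschitz and $1$-smooth.

The $\gamma_i$ have disjoint closed supports. Indeed, for $i<l$, the support of $\gamma_i$ has $\tilde z_{l-1}\le\sqrt2$, while that of $\gamma_l$ has $\tilde z_{l-1}\ge2$. Each $\gamma_i\Psi_i$ is a product of bounded functions whose gradients are bounded and Lipschitz, with universal constants. Hence $E$ is $C$-smooth. From $\|\nabla\gamma_i\|\le6$ and $|\Psi_i|\le1.2$, the $z$-gradient of the last term has norm at most $8\eta=1/50$.

We claim that

$$z_N\le1\quad\Longrightarrow\quad\|\nabla E(z,v)\|\ge c_1:=\eta/120.\tag{11}$$

We may assume that $\|\nabla_zE\|<1/50$. The gradients of the first two terms of $E$ are both coordinatewise nonpositive, so each has norm below $1/25$. Lemma 4.8(3), applied to $\tilde z$, gives an index $\tau$. We have $\tau<N$ because $\tilde z_N=0$.

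Put $i=\tau+1$. Then $\gamma_i=1$ and $\nabla\gamma_i=0$, and all other $\gamma_l$ vanish near $z$. Also $z_i\le2$ because $\tilde z_i\le1$, and $z_i\ge-2$ because the second term has a small gradient.

If $a_i\ge1/5$, then $\partial E/\partial z_i\le-\eta\psi'(z_i)/15\le-c_1$, as required.

Suppose instead that $a_i<1/5$. Let $\vartheta=\partial\Psi_i/\partial a_i\in[1,2]$. Then

$$\eta^{-1}\nabla_vE=\bar v-\vartheta\,\frac{\zeta_i-a_i\bar v}{\sqrt{1+\|v\|^2}},\qquad \|\zeta_i-a_i\bar v\|\le\|\zeta_i\|.$$

If $\|v\|\ge3$, the vector on the left has norm at least $(\|v\|-2.2)/\sqrt{1+\|v\|^2}\ge1/4$. If $\|v\|<3$, its inner product with $-\zeta_i$ is at least $(0.81-a_i^2)/\sqrt{10}-a_i$. This concave expression is at least $0.04$ at both ends of $[-1.1,0.2]$, and hence on the whole interval. This proves (11).

We also need a radial bound. Smoothness and bounded oscillation give $\|\nabla q\|\le16\sqrt V$. Since $N\le V/32$, Lemma 4.8(2) yields

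$$\langle\nabla q(\tilde z),z\rangle\le2V+16\sqrt{NV}\le5V.$$

The second term of $E$ contributes a nonnegative amount to $\langle\nabla_zE,z\rangle$. The last term has zero derivative in $z_l$ unless $|z_l|\le4$, so it contributes at least $-4\sqrt N/50$. Thus

$$\langle\nabla_zE,z\rangle\ge-6V.\tag{12}$$

**Step 2: embedding.** Let $K=24V/c_1$. Define $\pi(x)=\varrho(\|x\|)\,x/\|x\|$ on $\mathbb R^{d_1}$, where

$$\varrho(0)=0,\qquad \varrho'(t)=\min\{1,(2-t/(2K))_+\}.$$

The map $\pi$ is the identity on the ball of radius $2K$, and $\|\pi\|\le3K$. Its Jacobian has norm at most 1 and is $O(1/K)$-Lipschitz.

For a matrix $U$ with orthonormal columns $u_1,\dots,u_N$, put $z=U^\top\pi(x)$ and

$$F_0(x,v)=E(z,v)+\mathrm{hub}\big((\|x\|-K)_+\big).$$

This function is $(70/s)$-Lipschitz and satisfies $F_0(0,0)-\inf F_0\le2V$. Since $\|\nabla E\|=O(\sqrt V)=O(K)$, it is $C_1$-smooth for a universal $C_1\ge1$. Moreover,

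$$z_N\le1\quad\Longrightarrow\quad\|\nabla F_0(x,v)\|\ge c_2:=c_1/4.\tag{13}$$

To check this, let $t=\min\{1,(\|x\|-K)_+\}$ be the slope of the added term. If $t<c_1/2$, then $\pi$ is the identity near $x$, and (11) gives a norm of at least $c_1-t$. If $t\ge c_1/2$, then (12) shows that the derivative in the direction $x/\|x\|$ is at least $t-6V/K\ge c_1/4$.

**Step 3: the cost of traversing the chain.** Draw $U$ uniformly. Independently, give all the $\zeta_i$ independent $\mathcal N(0,1/d_2)$ coordinates. A query returns $F_0(x,v)$ plus $\mathcal N(0,\sigma_0^2)$ noise.

Put $n_0=\lfloor d_2^2\sigma_0^2/8000\rfloor$. Suppose that the method makes $n$ queries, where $n+1\le Nn_0/2$. Treat its output as query $n+1$, and repeat that query indefinitely. For now, assume that

$$N\le d/4,\qquad n_0e^{-d_2/800}\le\tfrac1{20},\qquad 2N(n+1)e^{-d/(72K^2)}\le\tfrac1{20},\tag{14}$$

and that the $\zeta_i$ are regular with probability at least $19/20$.

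Run the method against a modified oracle that keeps a counter $j$, initially 1. On a query $(x,v)$, the oracle increments $j$ as long as $j\le N$ and $a_j>1/10$. It stops if $j=N+1$. Otherwise it answers with

$$E(z_{<j},v)+\mathrm{hub}\big((\|x\|-K)_+\big)+\text{noise}.$$

In this expression, $\gamma_l=0$ for $l>j$, and $\Psi_j=a_j$. The answer thus has the form

$$A-\eta\gamma_j\langle\zeta_j,\bar v\rangle+\text{noise},\tag{15}$$

where $A$ and $\gamma_j$ depend only on the query and on $(u_l,\zeta_l)_{l<j}$. If $|z_l|\le1$ for all $l\ge j$, this answer equals the true answer with the same noise.

*The two oracles agree with high probability.* Fix $l\le N$ and $t\le n+1$. While the counter is at most $l$, the modified interaction does not use $u_l,\dots,u_N$. Condition on $u_1,\dots,u_{l-1}$, on all the $\zeta_i$, and on the noise and the method's randomness. This determines whether the counter is at most $l$ after query $t$, and in that case it determines the query.

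The vector $u_l$ is still uniform on the unit sphere of a subspace of dimension at least $d/4$. Since $\|\pi\|\le3K$, the spherical cap bound shows that $|z_l|>1$ has conditional probability at most $2e^{-d/(72K^2)}$.

By (14), with probability at least $19/20$, every query $t\le n+1$ answered with counter $j$ has $|z_l|\le1$ for all $l\ge j$.

*The counter advances slowly.* At the moment the counter becomes $j$, the vector $\zeta_j$ is independent of $U$, the earlier $\zeta_l$, and the interaction so far, including the pending query. Condition on all of these.

Apply Lemma A.5 to the process that continues to answer by (15) for $n_0$ queries, without testing $a_j$. That process agrees with the modified interaction until $a_j$ first exceeds $1/10$. Hence, with probability at most $1/10$, the counter leaves the value $j$ after fewer than $n_0$ answers.

By Markov's inequality, with probability at least $4/5$ this happens for at most $N/2$ values of $j$. In that event the counter is still at most $N$ after query $n+1$.

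Together, these estimates show that with probability at least $4/5-1/20-1/20>1/2$, the $\zeta_i$ are regular and the output of the true interaction has $z_N\le1$. By averaging and (13), there are fixed $U$ and regular $\zeta_i$ for which the output has $\|\nabla F_0\|\ge c_2$ with probability at least $1/2$.

**Step 4: scaling.** Put $\epsilon'=2\epsilon/c_2$, $\ell=C_1\epsilon'/H$ and $C_2=4C_1/c_2^2$. Then $\epsilon'\ell=C_2\epsilon^2/H$. Choose

$$s=\frac{70\epsilon'}\kappa,\qquad k=4+\big\lceil s\sqrt{\log_2T}\big\rceil,\qquad N=\Big\lfloor\frac T{2^{k+6}C_2}\Big\rfloor,\qquad \sigma_0=\frac\sigma{\epsilon'\ell}.$$

The hypotheses give $s\le1$, $N\ge2$ and $2^{k+4}N+1\le T$. Hence Lemma 4.8 applies. They also give $N\ge cTe^{-C\Gamma}$, $n_0=\Theta(S)$ and $K=O(T)$. Therefore $d\ge CT^2\log(ST)$ implies (14). By Gaussian norm concentration, it also gives the required probability of regularity.

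Set $F(\cdot)=\epsilon'\ell\,F_0(\cdot/\ell)$ on $\mathbb R^d$. This function is $H$-smooth and $\kappa$-Lipschitz. Its initial gap is at most $2V\epsilon'\ell\le\Delta$.

Take $f(x,\xi)=\xi$ and $D(x)=\mathcal N(F(x),\sigma^2)$. Then $L_\xi=1$, and

$$W_1(D(x),D(x'))=|F(x)-F(x')|\le\kappa\|x-x'\|.$$

Assumptions 4.1–4.4 hold, and a sample is a rescaled query of Step 3. With at most $Nn_0/2-1$ samples, the output has gradient norm at least $\epsilon'c_2=2\epsilon$ with probability at least $1/2$. Since $Nn_0/2-1\ge cSTe^{-C\Gamma}$, the theorem follows. □

#### A.2.6. Proof of Corollary 4.10

*Upper bound.* Run Algorithm 1 with $\kappa=G$, exact gradients and values, and $\mathrm{Probe}(p,r)=p$. Lipschitz continuity gives the guarantee of Lemma 3.1(2), so every run is accurate. By Lemma 4.6, some block halts. Output its iterate with the smallest gradient norm, which is below $\epsilon/8$. The count in Section A.2.3 gives $O(2^{h^*}(B+I))=O(Te^{-c\Gamma})$ queries.

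*Lower bound.* In Section A.2.5, take $\kappa=G$ and $d_1=d$. Delete $v$ and its penalty, and set $\Psi_i=\psi(z_i)/15$. Steps 1 and 2 remain valid, with (11) following as in the case $a_i\ge1/5$.

If $|z_l|<1$ for all $l\ge t$, the value and gradient of $F_0$ are determined by the query and $u_1,\dots,u_t$. Let the modified oracle answer query $t$ using $E(z_{\le t})$ in place of $E(z)$. Query $t$ then depends only on $u_1,\dots,u_{t-1}$ and the method's randomness.

The spherical cap bound gives $|z_l|<1$ at query $t$ for all $t\le l\le N$, except with probability at most $2N^2e^{-d/(72K^2)}\le1/2$. On this event the two oracles agree. The output of a method making at most $N-1$ queries, viewed as query $N$, then has $z_N<1$. By (13), averaging over $U$, and the scaling of Step 4, the method fails on some instance with probability at least $1/2$. Finally, $N\ge cTe^{-C\Gamma}$. □
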